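# How far can the Generalized Gaussian RBF outperform the Gaussian RBF in kernel regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two regression experiments of Singh, the Generalized Gaussian Radial Basis Function (GGRBF) kernel divides the error of the Gaussian kernel by a little more than two. We determine how fast this advantage can grow with the sample size $n$. For kernel ridge regression with a $C^s$ target in dimension $d$, the largest possible ratio of the two tuned risks is $n^{d/(2s+d)+o(1)}$.

For every $s>0$ and $d\ge1$ we construct one distribution on which the GGRBF attains the parametric rate $1/n$ up to logarithms. On the same distribution the Gaussian kernel stays at its worst-case rate $n^{-2s/(2s+d)+o(1)}$, for every bandwidth and ridge, with or without an intercept. In a second example the data lie on a cube and a circle, and only the GGRBF escapes the curse of dimensionality.

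## 1. Introduction

A standard choice in kernel methods is the Gaussian Radial Basis Function (GRBF) kernel
$$K_\sigma(x,z)=e^{-\sigma^2|x-z|^2},\qquad \sigma>0.$$
Karimi et al. [7] proposed a two-parameter variant for interpolation, and Singh [13] applied it to machine learning.

**Definition 1.1.** For $\sigma>0$ and $\sigma_0\ge0$, the GGRBF kernel is
$$K_{\sigma,\sigma_0}(x,z)=K_\sigma(x,z)\exp\big(K_{\sigma_0}(x,z)-1\big).$$

The regression errors in [13, Table 1] favour the GGRBF by factors of about $2.4$ and $2.3$. Since $\sigma_0=0$ returns the GRBF, tuning the extra parameter cannot hurt. We ask whether it can change the learning rate, and by how much. The estimator is not specified in [13]. We use kernel ridge regression with independent samples and measure the error at a new point.

The GRBF is a strong competitor. When tuned, it attains the minimax rates of the usual smoothness classes, exactly or up to small factors [4, 9]. It also adapts to the dimension of the support of the data [6].

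The closest work on kernels with two scales is by Xu, Chen, Li and Liu [15], who prove upper bounds for sums of Gaussian spaces, and by Haas, Holzmüller, von Luxburg and Steinwart [5], who show that a narrow component of a kernel acts like a ridge. Our upper bounds use both ideas.

A separation also needs a lower bound, on one fixed distribution, for every bandwidth and ridge. Worst-case bounds for linear estimators, such as [3], apply equally to both kernels. The bounds for varying bandwidth in [10, 12] concern interpolation: [12] treats the Laplace kernel, and [10] treats the GRBF under a Gaussian universality ansatz. The instance-wise comparisons in [8] vary the spectral filter and keep the features fixed. We know of no earlier result that separates the learning rates of the two kernels.

Our main tool is Theorem 4.2. It says that a GRBF estimator either has error at least about $\tau^d/n$, or is uniformly close to a polynomial of degree about $\tau$. So it cannot resolve fine detail in one region without paying for that resolution in another. The GGRBF can, and Theorem 5.1 and Corollary 5.4 show that its gain reaches the largest exponent that the smoothness of the target permits.

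Section 2 fixes notation and Section 3 studies the Gaussian function space. Section 4 proves the risk bounds, Section 5 gives the examples, and Section 6 lists open questions.

## 2. Notation & Preliminaries

### 2.1. General Notation

Let $\Omega=[-1,1]^d$ and $\ell=\log n$. The polynomials of total degree at most $m$ form the space $\Pi_m$. Cubes are axis-parallel, and $tQ$ is the cube concentric with $Q$ and $t$ times as wide.

A function is in $C^s$ if its derivatives up to order $j=\lceil s\rceil-1$ are bounded on $\mathbf R^d$ and those of order $j$ are $(s-j)$-Hölder.

Positive constants $c,C$ may change from line to line. They may depend on $d$, on fixed exponents and on the distribution, but never on $n$ or on the parameters of an estimator. Statements involving $n$ are meant for all $n\ge C$.

### 2.2. Regression Notation

Let $\mu$ be a probability measure on $\Omega$ and let $f$ be bounded. We observe
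$$y_j=f(x_j)+\varepsilon_j,\qquad j=1,\dots,n,$$
where $x_j\sim\mu$ and $\varepsilon_j\sim N(0,1)$ are all independent. Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, and $u_X=(u(x_j))_j$.

Let $K$ be a kernel with reproducing kernel Hilbert space $H$ and Gram matrix $\mathbf K$. For a ridge $\lambda>0$, the minimizer of $|y-g_X|^2+\lambda\|g\|_H^2$ is
$$(Ty)(z)=K(z,\cdot)_X^{\top}(\mathbf K+\lambda I)^{-1}y.$$
For the GRBF and distinct points we also allow $\lambda=0$, which gives interpolation.

We consider the estimators $\hat f=b+T(y-b\mathbf 1)$. The offset $b$ may depend on the data. It is *admissible* if
$$\lambda\|T(y-b\mathbf 1)\|_H^2\le|y|^2. \tag{1}$$
Comparison with $g=0$ shows that $b=0$, the sample mean of $y$, and a jointly fitted unpenalized intercept are all admissible.

The tuned risks $R_n^{\rm GRBF}$ and $R_n^{\rm GGRBF}$ are the infima of $\mathbb E\|Ty-f\|_\mu^2$ over $\lambda>0$ and over the parameters of the respective kernel.

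### 2.3. Preliminaries

The operator $Pu=Tu_X$ on $H$ is self-adjoint and satisfies
$$0\le P\le I,\qquad |(u-Pu)_X|^2\le\lambda\|u\|_H^2. \tag{2}$$

Let $H_\sigma$ be the space of $K_\sigma$ on $\mathbf R^d$, complexified when convenient. We have $K_\sigma(x,z)=\mathbb E\,e^{i\xi\cdot(x-z)}$ for $\xi\sim N(0,2\sigma^2I)$. With $\mathcal F$ the unitary Fourier transform,
$$\|g\|_{H_\sigma}^2=\Big(\frac{\sigma}{\sqrt\pi}\Big)^d\int|\mathcal Fg(\eta)|^2e^{|\eta|^2/4\sigma^2}d\eta,\qquad \mathbb P(|\xi|>r)\le2^{d/2}e^{-r^2/8\sigma^2}. \tag{3}$$
Let $\phi_\sigma$ be the probability density proportional to $e^{-2\sigma^2|x|^2}$. Then
$$\|F*\phi_\sigma\|_{H_\sigma}^2=\Big(\frac{\sigma}{\sqrt\pi}\Big)^d\|F\|_{L^2}^2,\qquad\int_{|x|>r}\phi_\sigma\le2^{d/2}e^{-\sigma^2r^2}. \tag{4}$$
The orthonormal basis of Steinwart, Hush and Scovel [14] gives
$$\Big\|e^{-\sigma^2|x|^2}\sum_\alpha p_\alpha x^\alpha\Big\|_{H_\sigma}^2=\sum_\alpha\frac{\alpha!\,|p_\alpha|^2}{(2\sigma^2)^{|\alpha|}}. \tag{5}$$

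Expanding the outer exponential in Definition 1.1 splits the GGRBF into a wide part and a narrow part:
$$K_{\sigma,\sigma_0}=\frac1e\sum_{j\ge0}\frac{1}{j!}K_{\sqrt{\sigma^2+j\sigma_0^2}}=\frac1eK_\sigma+W,\qquad0\le W(x,z)\le K_{\sigma_0}(x,z). \tag{6}$$
Put $\sigma_1^2=\sigma^2+\sigma_0^2$. By Aronszajn's theorem on sums of kernels [1], the space $H$ of the GGRBF satisfies
$$\|g_0+g_1\|_H^2\le e\,\|g_0\|_{H_\sigma}^2+e\,\|g_1\|_{H_{\sigma_1}}^2. \tag{7}$$

## 3. Function space

As $\sigma\to0$, suitably regularized GRBF regression tends to polynomial regression [2]. We need a comparison with polynomials that is uniform in $\sigma$. It is governed by
$$\beta_\sigma(m)=m\log(1+m/\sigma^2).$$
Note that $\beta_\sigma(tm)\ge t\beta_\sigma(m)$ for $t\ge1$.

### 3.1. Polynomials and Plane Waves

**Lemma 3.1.** *For $\sigma>0$, $m\ge1$ and $g\in H_\sigma$, there is $p\in\Pi_m$ with*
$$\sup_\Omega|g-p|\le Ce^{-c\beta_\sigma(m)}\|g\|_{H_\sigma}.$$
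*Consequently, $K_\sigma$ is within $Ce^{-c\beta_\sigma(m)}$, in $L^2(\mu\otimes\mu)$, of a kernel of rank at most $(m+1)^d$.*

*Proof.* Write $g(x)=\mathbb E[a(\xi)e^{i\xi\cdot x}]$ with $\mathbb E|a|^2=\|g\|_{H_\sigma}^2$. Set $t=m/\sigma^2$ and $r=m(1+t)^{-1/4}/(e\sqrt d)$. Replace $e^{i\xi\cdot x}$ by its Taylor polynomial of degree $m-1$ when $|\xi|\le r$, and by $0$ otherwise. By Cauchy–Schwarz and (3), the error on $\Omega$ is at most $\|g\|_{H_\sigma}$ times
$$(1+t)^{-m/4}+2^{d/4}\exp\Big(-\frac{mt}{16e^2d\sqrt{1+t}}\Big).$$
Now use $t/\sqrt{1+t}\ge\log(1+t)$.

For the last claim, project each unit vector $K_\sigma(\cdot,z)$ onto $\Pi_m$ in $L^2(\mu)$. ∎

**Lemma 3.2.** *Let $\rho\ge\max(1,\sigma)$ and $|\xi|\le\rho$. There is $v_\xi\in H_\sigma$, continuous in $\xi$, with*
$$\sup_{x\in\Omega}|v_\xi(x)-e^{i\xi\cdot x}|\le Ce^{-\rho/2},\qquad\|v_\xi\|_{H_\sigma}\le C\rho^{d/2}e^{C\beta_\sigma(\rho)}.$$

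*Proof.* Suppose first that $\sigma^2\ge\rho$, so that $\rho^2/\sigma^2\le2\beta_\sigma(\rho)$. Take
$$v_\xi=e^{|\xi|^2/8\sigma^2}\,(1_{2\Omega}\,e^{i\xi\cdot x})*\phi_\sigma.$$
Without the cutoff this would equal $e^{i\xi\cdot x}$. Both bounds follow from (4).

Suppose next that $\sigma^2<\rho$. Put $M=\lceil2e^2d\rho\rceil$ and
$$v_\xi(x)=e^{-\sigma^2|x|^2}\sum_{j=0}^M\frac{(\sigma^2|x|^2+i\xi\cdot x)^j}{j!}.$$
The absolute values of the coefficients of $\sigma^2|x|^2+i\xi\cdot x$ add up to at most $2d\rho$. So the error on $\Omega$ is at most $\sum_{j>M}(2d\rho)^j/j!\le e^{-\rho}$.

The sum defining $v_\xi$ has degree at most $2M$, and the absolute values of its coefficients add up to at most $e^{2d\rho}$. By (5),
$$\|v_\xi\|_{H_\sigma}\le e^{2d\rho}(M/\sigma^2)^M\le e^{C\beta_\sigma(\rho)}.\qquad∎$$

The next lemma controls a polynomial at the centre of a cube by samples of spacing $c/m$. The weight in its proof is a familiar device from Lorentz's theory of incomplete polynomials.

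**Lemma 3.3.** *There is $c_d>0$ with the following property. Let $m\ge1$ and $p\in\Pi_m$. Let $Y\subset\Omega$ come within $c_d/m$ of every point of $\Omega$. If $t\mapsto p(te_1)$ has at least $k\ge0$ distinct zeros in $J=[-c_d/m,c_d/m]$, then*
$$|p(te_1)|\le\frac4{k!}\sup_Y|p|\qquad(t\in J).$$

*Proof.* Assume $p\neq0$ and put
$$\Theta(\theta)=p(\sin\theta_1,\dots,\sin\theta_d)\prod_i\cos^m\theta_i.$$
The maximum $M$ of $|\Theta|$ is attained at some $\theta^*\in[-\pi/2,\pi/2]^d$. Bernstein's inequality for trigonometric polynomials gives $|\partial_i^j\Theta|\le(2m)^jM$.

Since $\Theta$ vanishes to order $m$ on the faces $\theta_i=\pm\pi/2$, we have $|\Theta|\le M(2et)^m$ at distance $t$ from a face. Hence $|\theta_i^*|\le\pi/2-1/(2e)$ for each $i$.

For small $c_d$ there is therefore $y\in Y$ with $|\arcsin y_i-\theta_i^*|\le1/(4dm)$ for each $i$. At that point $|\Theta|\ge M/2$. Thus $M\le2\sup_Y|p|$.

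For small $c_d$ we also have $\arcsin J\subset[-1/(4m),1/(4m)]$, where $\cos^m\theta\ge1/2$. The function $\Theta(\theta e_1)$ has $k$ zeros in this interval. The remainder formula for interpolation bounds it there by $(2m)^kM(2m)^{-k}/k!=M/k!$. ∎

### 3.2. Eigenvalues and Rank

In this subsection $Q$ is a fixed cube with Lebesgue measure.

**Lemma 3.4.** *Let $t\ge1$, let $0\le P\le I$ on $H_t$, and put $A(z,w)=\langle PK_t(\cdot,w),K_t(\cdot,z)\rangle$. Suppose that $A(z,z)\ge a>0$ on a subset of $Q$ of measure $\theta$. Then the integral operator $A$ on $L^2(Q)$ has at least $c\theta t^d$ eigenvalues above $c\theta t^{-d}$, where $c=c(a,Q)$.*

*Proof.* Both $A$ and $K_t-A$ are positive semidefinite. So the eigenvalues $\Lambda_j$ of $A$ satisfy $0\le\Lambda_j\le Ct^{-d}$ and $\sum\Lambda_j\le|Q|$.

The function $A(z,\cdot)$ lies in the unit ball of $H_t$, so it is $\sqrt2\,t$-Lipschitz. Hence $A(z,w)\ge a/2$ whenever $A(z,z)\ge a$ and $|z-w|\le a/(3t)$. This gives $\sum\Lambda_j^2\ge c_1\theta t^{-d}$.

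Eigenvalues up to $c_1\theta t^{-d}/(2|Q|)$ supply at most half of this lower bound. Each of the others supplies at most $Ct^{-2d}$. ∎

The following lemma adapts the classical fact that a sum of $n$ exponentials has a Hankel matrix of rank at most $n$.

**Lemma 3.5.** *Let $f$ be bounded and not almost everywhere constant on $\frac12Q$. There is $C_1$ such that, if $\sigma\ge C_1n^{1/d}$, then $\|b+g-f\|_{L^2(Q)}\ge c$ for every $b\in\mathbf R$ and every linear combination $g$ of $n$ translates of $K_\sigma$.*

*Proof.* For a function $F$, let $M_F$ be the operator on $L^2(Q)$ with kernel
$$F\Big(\frac{z+w}2\Big)e^{-\sigma^2|z-w|^2/4}.$$
For $F=K_\sigma(\cdot,x)$ this kernel is $e^{-\sigma^2|z-x|^2/2}e^{-\sigma^2|w-x|^2/2}$. So $M_g$ has rank at most $n$.

Schur's test and the change of variables $((z+w)/2,\,z-w)$ give
$$\|M_F\|\le C\sigma^{-d}\sup_Q|F|,\qquad c\sigma^{-d}\|F\|^2_{L^2(\frac12Q)}\le\|M_F\|_{\rm HS}^2\le C\sigma^{-d}\|F\|_{L^2(Q)}^2.$$
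Take $F=f-b$. Then $\sup_Q|F|\le C(1+|b|)$ and $\|F\|_{L^2(\frac12Q)}\ge c(1+|b|)$. By the Eckart–Young theorem,
$$C\sigma^{-d}\|F-g\|_{L^2(Q)}^2\ge\|M_F\|_{\rm HS}^2-n\|M_F\|^2\ge(1+|b|)^2\sigma^{-d}(c-Cn\sigma^{-d}).$$
Choose $C_1$ large. ∎

## 4. Kernel Regression

### 4.1. An Upper Bound

The proof below is a leave-one-out argument in the spirit of Mourtada and Rosasco [11]. The bound involves the kernel through its $L^2$ distance from low rank, so a sufficiently narrow component is cheap.

**Lemma 4.1.** *Let $K$ be a continuous positive semidefinite kernel with $K(x,x)\le1$, and let $\lambda=1$. For every $g\in H$ and every kernel $K'$ of rank at most $r$,*
$$\mathbb E\|Ty-f\|_\mu^2\le4\|g-f\|_\mu^2+\frac{4\|g\|_H^2+8r}{n}+8n\|K-K'\|_{L^2(\mu\otimes\mu)}^2.$$

*Proof.* We may replace $K'$ by the first $r$ terms of the Mercer series of $K$, which form a best approximation of rank $r$. Then $K'$ and $K-K'$ are positive semidefinite on the support of $\mu$.

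Draw $n+1$ observations and put $S=\mathbf K(I+\mathbf K)^{-1}$. Concavity of $t/(1+t)$ gives $S_{ii}\le1/2$. Let $\hat f_{-i}$ be the estimator computed without observation $i$. The leave-one-out identity $(Sy)_i=S_{ii}y_i+(1-S_{ii})\hat f_{-i}(x_i)$ gives
$$(1-S_{ii})\big(\hat f_{-i}(x_i)-f(x_i)\big)=(Sf_X-f_X)_i+\sum_{j\ne i}S_{ij}\varepsilon_j.$$
By exchangeability, the risk is at most
$$\frac4{n+1}\,\mathbb E\Big[|(I+\mathbf K)^{-1}f_X|^2+\sum_{i\ne j}S_{ij}^2\Big].$$
The first term is at most $f_X^\top(I+\mathbf K)^{-1}f_X$. This is the minimum of the ridge objective for the data $f_X$, so it is at most $|f_X-g_X|^2+\|g\|_H^2$.

For the second term write $\mathbf K=\mathbf K'+D+E$, where $D\ge0$ is diagonal and $E$ has zero diagonal. The resolvent identity gives
$$\|(I+\mathbf K)^{-1}-(I+\mathbf K'+D)^{-1}\|_{\rm HS}\le\|E\|_{\rm HS}.$$
Also, $(I+\mathbf K'+D)^{-1}-(I+D)^{-1}$ has rank at most $r$ and norm at most $1$. Since $(I+D)^{-1}$ is diagonal,
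$$\sum_{i\ne j}S_{ij}^2\le2r+2\|E\|_{\rm HS}^2.$$
Finally, $\mathbb E\|E\|_{\rm HS}^2=n(n+1)\|K-K'\|^2_{L^2(\mu\otimes\mu)}$. ∎

### 4.2. A Lower Bound for the GRBF Kernel

**Theorem 4.2.** *Suppose that $\mu$ has no atoms and that $Q$ is a cube with $3Q\subset\Omega$. Suppose that $\mu$ is a positive multiple of Lebesgue measure on $3Q$, and that $f$ is not almost everywhere constant on $\frac12Q$. Fix $0<\gamma<1/d$ and put $\tau=n^\gamma$.*

*Let $\mathcal G$ be a set of at most $\exp(\tau^{d/2})$ pairs $(\sigma,\lambda)\in(0,\infty)\times[0,\infty)$, which may depend on $x_1,\dots,x_n$. With probability at least $1-2/n$, every GRBF estimator $\hat f$ with parameters in $\mathcal G$ and an admissible offset satisfies at least one of the following.*

- **(A)** $\|\hat f-f\|_\mu^2\ge c\,\tau^d/(n\ell^4)$.
- **(B)** *$\sup_\Omega|\hat f-p|\le1/n$ for some polynomial $p$ of degree at most $C\tau\ell$.*

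The conclusion holds for all of $\mathcal G$ at once. It therefore covers any rule for choosing from $\mathcal G$, including cross-validation, marginal likelihood and an oracle.

*Proof.* **The design.** Divide $3Q$ into congruent cubes of side $h\asymp(\ell/n)^{1/d}$, with a large implied constant. By Chernoff's bound, with probability at least $1-1/n$ each of them holds between $\ell$ and $C\ell$ sample points. Fix such a design. In particular, $Q$ holds at least $cn$ points.

Let $C_1$ be as in Lemma 3.5. For $w\in Q$ and $\tau\le t\le C_1n^{1/d}$,
$$\sum_jK_t(x_j,w)\le C\ell\big(1+(th)^{-1}\big)^d+ne^{-ct^2}\le C\ell nt^{-d}. \tag{8}$$
Let $U_t:L^2(Q)\to\mathbf R^n$ have kernel $K_t(x_j,w)$. Schur's test and (8) give
$$\|U_t\|^2\le C\ell nt^{-2d}. \tag{9}$$

**The noise.** Outside an event of probability $e^{-n/2}$ we have $|y|^2\le Cn$. Write $\hat f=b+g$. By (1),
$$\lambda\|g\|_{H_\sigma}^2\le Cn. \tag{10}$$

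Regard $T$ as a map from $\mathbf R^n$ to $L^2(Q)$, and consider the condition
$$T\text{ has at least }c\tau^d/\ell\text{ singular values above }\vartheta:=c\,(n\ell^3)^{-1/2}. \tag{$*$}$$
We claim that $(*)$ implies (A) for all offsets at once, except with probability $\exp(-c\tau^d/\ell)$. Indeed,
$$\hat f-f=T\varepsilon+(Tf_X-f)+b(1-T\mathbf 1).$$
In the span of the corresponding left singular vectors, choose a subspace of dimension $D\ge c\tau^d/\ell$ orthogonal to $1-T\mathbf 1$. The projection of $\hat f-f$ onto this subspace does not involve $b$. It is Gaussian with covariance at least $\vartheta^2I$, so its density is at most $(2\pi\vartheta^2)^{-D/2}$.

The unit ball of $\mathbf R^D$ has volume at most $(2\pi e/D)^{D/2}$. Hence the projection has squared norm below $\vartheta^2D/e^2$ with probability at most $e^{-D/2}$. This proves the claim.

After a union bound over $\mathcal G$, the exceptional noise events have total probability at most $1/n$. It remains to show that, given (10), every pair $(\sigma,\lambda)$ satisfies (A), (B) or $(*)$.

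**Case 1: $\sigma\ge C_1n^{1/d}$.** Lemma 3.5 gives (A).

**Case 2: $\lambda\ge C_2n\sigma^{-d}$, with $C_2$ large.** By (3) and (10), $\|g\|_{L^2(\mathbf R^d)}^2\le C/C_2$. Since $\inf_b\|f-b\|_{L^2(Q)}>0$, we get (A).

**Case 3: $\tau\le\sigma\le C_1n^{1/d}$ and $\lambda\le C_2n\sigma^{-d}$.** Put $\mathbf k_z=K_\sigma(z,\cdot)_X$. The operator $TU_\sigma$ has kernel
$$A(z,w)=\mathbf k_z^\top(\mathbf K+\lambda I)^{-1}\mathbf k_w,$$
which by (2) has the form required in Lemma 3.4.

Let $v$ be the indicator vector of the sample points within $1/\sigma$ of $z$, and let $N(z)$ be their number. When $N(z)>0$, Cauchy–Schwarz gives
$$A(z,z)\ge\frac{(\mathbf k_z^\top v)^2}{v^\top(\mathbf K+\lambda I)v}\ge\frac{e^{-2}N(z)}{N(z)+\lambda}.$$
We have $\int_QN\ge cn\sigma^{-d}$, while $N\le C\ell n\sigma^{-d}$ on $Q$ by (8). So $N\ge cn\sigma^{-d}$, and hence $A(z,z)\ge c$, on a subset of $Q$ of measure at least $c/\ell$.

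By Lemma 3.4, $TU_\sigma$ has at least $c\sigma^d/\ell$ singular values above $c\sigma^{-d}/\ell$. Dividing by the bound on $\|U_\sigma\|$ from (9) gives $(*)$.

**Preparation for $\sigma<\tau$.** Put $\rho=\tau\ell$ and $\beta=\beta_\sigma(\rho)$. Then $\beta\ge\rho\log(1+\ell/\tau)\ge\ell^2/2$, so $e^\beta$ exceeds every fixed power of $n$. With $\xi\sim N(0,2\tau^2I)$ and $v_\xi$ from Lemma 3.2, define
$$u_w=\operatorname{Re}\,\mathbb E\big[1_{|\xi|\le\rho}\,e^{-i\xi\cdot w}v_\xi\big]\in H_\sigma.$$
Lemma 3.2 and (3) give, for some constant $C_3$,
$$\sup_\Omega|u_w-K_\tau(\cdot,w)|\le n^{-2},\qquad\|u_w\|_{H_\sigma}\le e^{C_3\beta}. \tag{11}$$
By Lemma 3.1 there is $m\le C\rho$ such that
$$\|u\|_{H_\sigma}\le e^{(C_3+2)\beta}\quad\Longrightarrow\quad\min_{p\in\Pi_m}\sup_\Omega|u-p|\le e^{-\beta}. \tag{12}$$

**Case 4: $\sigma<\tau$ and $\lambda\ge e^{-2(C_3+1)\beta}$.** By (10), we may apply (12) to $g$. This gives (B).

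**Case 5: $\sigma<\tau$ and $\lambda<e^{-2(C_3+1)\beta}$.** By (2) and (11), the residual $u_w-Pu_w$ has norm at most $e^{C_3\beta}$, and its absolute value is at most $e^{-\beta}$ at every sample point. By (12), it is within $e^{-\beta}$ of some $p\in\Pi_m$ on $\Omega$. Thus $|p(x_j)|\le2e^{-\beta}$ for all $j$.

For $z\in Q$, rescale the translate of $Q$ centred at $z$ to $\Omega$. Since $mh\to0$, Lemma 3.3 with $k=0$ applies to the sample points in this translate. It gives $|p(z)|\le8e^{-\beta}$. Therefore
$$|(Pu_w)(z)-K_\tau(z,w)|\le2n^{-2}\qquad(z,w\in Q).$$

Let $U:L^2(Q)\to\mathbf R^n$ have kernel $u_w(x_j)$. By (9) and (11), $\|U\|^2\le C\ell n\tau^{-2d}$. The operator $TU$ has kernel $(Pu_w)(z)$, so it is within $Cn^{-2}$ of the operator $K_\tau$ on $L^2(Q)$. By Lemma 3.4, applied with the identity in place of $P$, the latter has at least $c\tau^d$ eigenvalues above $c\tau^{-d}$. Dividing by $\|U\|$ gives $(*)$. ∎

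## 5. Examples and Results Comparison

Fix $s>0$ and put
$$\tau=n^{1/(2s+d)},\qquad f_0(x)=e^{-|x|^2}.$$
Let $Q$ be the cube of side $1/4$ centred at $-e_1/2$, and let $\mathcal G$ be any set as in Theorem 4.2.

The bound in (A) is now $c\ell^{-4}n^{-2s/(2s+d)}$. Since $f_0\in H_1$, Lemma 3.1 turns (B) into
$$\sup_\Omega|\hat f-f_0-p|\le2/n\quad\text{for some }p\in\Pi_m,\qquad m=\lceil C\tau\ell\rceil. \tag{13}$$

### 5.1. Example-1: The Largest Separation

**Theorem 5.1.** *For every $d\ge1$ and $s>0$ there are an absolutely continuous probability measure $\mu$ on $\Omega$ and a function $f\in C^s$, both independent of $n$, with the following properties.*

1. *GGRBF regression with $\lambda=1$, $\sigma=\ell^2$ and a suitable $\sigma_0\le n^C$ satisfies*
$$\mathbb E\|Ty-f\|_\mu^2\le C\,\frac{(\log n)^{3d+1}}{n}.$$
2. *With probability at least $1-2/n$, every GRBF estimator with parameters in $\mathcal G$ and an admissible offset satisfies*
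$$\|\hat f-f\|_\mu^2\ge n^{-2s/(2s+d)}e^{-C\sqrt{\log n}}.$$

*Proof.* **Construction.** We cut small holes in a uniform background. Each hole receives a short row of heavy balls, on which $f-f_0$ alternates in sign.

For each level $k\ge20$ put
$$z_k=e_1/k,\qquad\delta_k=2^{-k},\qquad r_k=2^{-2^k},\qquad a_{k,i}=z_k+i\delta_ke_1\quad(0\le i\le k).$$
Let $B_{k,i}=B(a_{k,i},r_k)$ and $V_k=B(z_k,(k+1)\delta_k)$. The hole $V_k$ lies in the cube $N_k$ of half-side $1/(4k^2)$ centred at $z_k$. These cubes are disjoint and miss $3Q$.

Take a smooth $\psi$ that equals $1$ on $B(0,1/8)$ and is supported in $B(0,1/4)$. Define
$$\mu=\frac12\,{\rm Unif}\Big(\Omega\setminus\bigcup_kV_k\Big)+c_*\sum_{k,i}e^{-\sqrt k}\,{\rm Unif}(B_{k,i}),$$
$$f=f_0+\sum_{k,i}(-1)^i\delta_k^s\,\psi\Big(\frac{x-a_{k,i}}{\delta_k}\Big),$$
where $c_*$ makes the total mass $1$. The bumps have disjoint supports and uniformly bounded $C^s$ norms. Their derivatives of order less than $s$ tend uniformly to $0$ as $k\to\infty$. Hence $f\in C^s$.

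**Proof of 1.** Let $q$ be the least level with $r_q\le n^{-6-1/s}$. Since $r_{k+1}=r_k^2$, we have $r_q\ge n^{-12-2/s}$ and $\delta_q\asymp1/\ell$. Take $\sigma_0=r_q^{-3/2}$. Then
$$\sigma_0r_q\ge n^3,\qquad\sigma_0r_{q+1}\le n^{-3},\qquad\sigma_0\ge n^{6+1/s}. \tag{14}$$

We first approximate $f$. Let $F$ be the sum of the bumps of levels $k\le q$, and put $g_0=f_0+F*\phi_\sigma$. By (3) and (4), $\|g_0\|_{H_\sigma}^2\le C\sigma^d$. For $\mu$-almost every $x$, the function $F$ is constant on $B(x,\delta_q/16)$. So (4) gives $|F*\phi_\sigma(x)-F(x)|\le Ce^{-c\ell^2}$.

For the finer levels put $k^*=\lceil s^{-1}\log_2n\rceil$ and
$$g_1=\sum_{q<k\le k^*}\sum_i(-1)^i\delta_k^s\,K_{\sigma_1}(\cdot,a_{k,i}).$$
Then $\|g_1\|_{H_{\sigma_1}}\le\sum_k(k+1)\delta_k^s\le C$. By (14), each Gaussian in this sum is within $n^{-2}$ of $1_{B_{k,i}}$, $\mu$-almost everywhere. The bumps beyond level $k^*$ have height at most $C/n$. With (7), the function $g=g_0+g_1$ therefore satisfies
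$$\|g-f\|_\mu\le C/n,\qquad\|g\|_H^2\le C\ell^{2d}.$$

We next approximate the kernel (6) in $L^2(\mu\otimes\mu)$. Lemma 3.1 with degree $\lceil\ell^3\rceil$ approximates $K_\sigma$ within $Ce^{-c\ell^2}$ at rank $C\ell^{3d}$. For $W$, split the support of $\mu$ into three parts.

- On the background and on the levels $k\le q$, the density of $\mu$ is at most $Cr_q^{-d}$. Pairs with a point in this part contribute at most $C(\sigma_0r_q)^{-d}\le Cn^{-3}$ to $\iint W^2\,d\mu\,d\mu$.
- The levels $k>16\ell^2$ have total mass at most $n^{-3}$. Pairs with a point there contribute at most $2n^{-3}$.
- The other levels contain at most $C\ell^4$ balls, each of radius at most $r_{q+1}$. Since $W$ is $C\sigma_0$-Lipschitz, it is constant up to $Cn^{-3}$ on each product of two such balls.

So there is a kernel $K'$ of rank at most $C(\ell^{3d}+\ell^4)$ with $\|K_{\sigma,\sigma_0}-K'\|_{L^2(\mu\otimes\mu)}^2\le Cn^{-3}$. Lemma 4.1 gives part 1.

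**Proof of 2.** Theorem 4.2 applies, and (A) gives the claim. So assume (13).

Let $k$ be the least level with $\delta_k\le1/(\tau\ell^5)$. Then
$$k\asymp\ell,\qquad k^3\delta_k=o(1/m),\qquad\delta_k^s\ge n^{-1/2},\qquad\delta_k^d\ge1/n.$$
Suppose that
$$\|\hat f-f\|_\mu^2<\tfrac14c_*e^{-\sqrt k}\delta_k^{2s}. \tag{15}$$
Averaging over $v\in B(0,r_k)$ gives a single $v$ with
$$\sum_{i=0}^k|(\hat f-f)(a_{k,i}+v)|^2<\delta_k^{2s}/4.$$
By (13), $(-1)^ip(a_{k,i}+v)\ge\delta_k^s/4$ for all $i$. Thus $p$ has $k$ zeros on the segment from $z_k+v$ to $z_k+v+k\delta_ke_1$.

Let $N'\subset N_k$ be the cube of half-side $1/(8k^2)$ centred at $z_k+v$, and put
$$Y=\{x\in N'\setminus V_k:\ |\hat f(x)-f(x)|\le n\}.$$
On $Y$ we have $f=f_0$, so $|p|\le2n$. By (15) and Chebyshev's inequality, the rest of $N'\setminus V_k$ has Lebesgue measure at most $Cn^{-2}$. Every subcube of $N'$ of side $4(k+1)\delta_k$ has volume at least $1/n$ outside $V_k$, so it meets $Y$.

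Rescale $N'$ to $\Omega$. The gaps in $Y$ and the length of the segment both become $O(k^3\delta_k)=o(1/m)$. Lemma 3.3 gives
$$\delta_k^s/4\le8n/k!.$$
This is false, because $k!$ exceeds every fixed power of $n$. Hence (15) fails. Its right side is at least $n^{-2s/(2s+d)}e^{-C\sqrt\ell}$, which proves part 2. ∎

### 5.2. Example-2: A Cube and a Circle

A polynomial separation already occurs when the data lie on two pieces of different dimensions. Let $\Gamma$ be the circle
$$x(\theta)=\tfrac12e_1+\tfrac14(e_1\cos\theta+e_2\sin\theta),$$
and let $\mu=\frac12{\rm Unif}(3Q)+\frac12{\rm Unif}(\Gamma)$. Put $f=f_0$ on $3Q$ and $f=f_0+\omega$ on $\Gamma$, where
$$\omega(\theta)=\sum_{j\ge1}j^{-2}2^{-js}\cos(2^j\theta).$$
The series converges absolutely in $C^s$. A smooth cutoff around $\Gamma$ extends $f$ to a $C^s$ function on $\mathbf R^d$.

**Theorem 5.2.** *Let $d\ge4s+1$.*

1. *GGRBF regression with $\lambda=\sigma=1$ and $\sigma_0=n^{1/(2s+1)}$ has risk at most $C\ell\,n^{-2s/(2s+1)}$.*
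2. *With probability at least $1-2/n$, every GRBF estimator with parameters in $\mathcal G$ and an admissible offset has $\|\hat f-f\|_\mu^2\ge c\ell^{-4-2s}n^{-2s/(2s+d)}$.*

For $s=1$ and $d\ge5$, the two rates are $n^{-2/3}$ and $n^{-2/(d+2)}$.

*Proof.* On $\Gamma$, the kernel $K_{\sigma_1}$ is the convolution kernel $\kappa(\theta)=e^{-\sigma_1^2(1-\cos\theta)/8}$. Since $\cos j\theta\ge1-j^2\theta^2/2$, its Fourier coefficients satisfy $\kappa_j\ge c/\sigma_1-Cj^2/\sigma_1^3$. Thus $\kappa_j\ge c/\sigma_1$ for $|j|\le c\sigma_1$.

Let $\varphi$ have Fourier coefficients $\omega_j/\kappa_j$ in this range and $0$ elsewhere. Put
$$g_1=\frac1{2\pi}\int_0^{2\pi}K_{\sigma_1}(\cdot,x(\theta))\,\varphi(\theta)\,d\theta.$$
Then $\|g_1\|_{H_{\sigma_1}}^2=\sum_{|j|\le c\sigma_1}|\omega_j|^2/\kappa_j\le C\sigma_0$. On $\Gamma$ we have $|g_1-\omega|\le C\sigma_0^{-s}$, and on $3Q$ we have $|g_1|\le C\sigma_0e^{-c\sigma_0^2}$. So $g=f_0+g_1$ satisfies
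$$\|g-f\|_\mu\le C\sigma_0^{-s},\qquad\|g\|_H^2\le C\sigma_0.$$

We again approximate the kernel (6) in $L^2(\mu\otimes\mu)$.

- By Lemma 3.1, $K_1$ is approximated at rank $C\ell^d$ with squared error at most $n^{-3}$.
- On $\Gamma\times\Gamma$, the kernel $W$ is an entire function of the angle difference $\theta$, bounded by $C$ on $|\operatorname{Im}\theta|\le1/\sigma_0$. Its Fourier coefficients are therefore at most $Ce^{-|j|/\sigma_0}$. Truncation at $|j|\le2\sigma_0\ell$ leaves squared error at most $Cn^{-3}$.
- Pairs with a point in $3Q$ contribute at most $C\sigma_0^{-d}$ to $\iint W^2\,d\mu\,d\mu$.

Lemma 4.1 bounds the risk by
$$C\big(\sigma_0^{-2s}+\sigma_0\ell/n+n\sigma_0^{-d}\big).$$
Since $n=\sigma_0^{2s+1}$ and $d\ge4s+1$, part 1 follows.

For part 2, apply Theorem 4.2. Again (A) suffices, so assume (13). On $\Gamma$, the polynomial $p$ is a trigonometric polynomial of degree at most $m$. Choose $j$ with $2^{j-1}\le m<2^j$. Orthogonality gives
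$$\|\hat f-f\|_\mu\ge cj^{-2}2^{-js}-2/n\ge c\ell^{-2}(\tau\ell)^{-s}.\qquad∎$$

### 5.3. Optimality

Neither exponent in Theorem 5.1 can be improved. The first bound below is essentially known [4, 6]. We include its short proof for completeness.

**Proposition 5.3.** *Let $\mu$ be any probability measure on $\Omega$, and let $f\in C^s$ with $\|f\|_\mu>0$. Then*
$$R_n^{\rm GRBF}\le C\ell^dn^{-2s/(2s+d)},\qquad R_n^{\rm GGRBF}\ge c/n.$$

*Proof.* We may assume that $f$ has compact support. Let $\chi$ be smooth, supported in the unit ball and equal to $1$ near the origin. Define $g$ by $\mathcal Fg(\eta)=\chi(\eta/\tau)\mathcal Ff(\eta)$, with $\chi$ even.

The corresponding convolution kernel has integral $1$ and vanishing moments of positive order. So Taylor's formula gives $\sup|g-f|\le C\tau^{-s}$. By (3), $\|g\|_{H_\tau}^2\le C\tau^d$. Apply Lemma 4.1 to $K_\tau$, taking $K'$ from Lemma 3.1 with degree $\lceil\tau\ell\rceil$. This gives the first bound.

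For the second, fix the design and a point $z$. For any kernel, $(Ty)(z)=a^\top y$ for some vector $a$. By Cauchy–Schwarz, the mean squared error at $z$ is
$$(a^\top f_X-f(z))^2+|a|^2\ge\frac{f(z)^2}{1+|f_X|^2}\ge\frac{f(z)^2}{1+n\sup|f|^2}.$$
Integrate in $z$. ∎

Taking a single pair for $\mathcal G$ in Theorem 5.1 bounds $R_n^{\rm GRBF}$ from below. Together with Proposition 5.3, this answers the question in the title.

**Corollary 5.4.** *For every $\mu$ on $\Omega$ and every $f\in C^s$ with $\|f\|_\mu>0$,*
$$\limsup_{n\to\infty}\frac{\log\big(R_n^{\rm GRBF}/R_n^{\rm GGRBF}\big)}{\log n}\le\frac d{2s+d}.$$
*For the distribution of Theorem 5.1, the limit exists and equals $d/(2s+d)$.*

Table 1 collects the bounds.

**Table 1.** Tuned risks for nonzero $C^s$ targets, up to factors $n^{o(1)}$.

| Distribution | GRBF | GGRBF |
|---|---|---|
| Arbitrary | at most $n^{-2s/(2s+d)}$ | at least $n^{-1}$ |
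| Example-1 | $n^{-2s/(2s+d)}$ | $n^{-1}$ |
| Example-2 ($d\ge4s+1$) | $n^{-2s/(2s+d)}$ | at most $n^{-2s/(2s+1)}$ |

## 6. Future Directions

Both examples use strongly non-uniform designs. They make no prediction for the equispaced inputs of the experiments in [13].

**Future Direction 6.1.** The density in Example-1 lies in no $L^p$ with $p>1$. What replaces $d/(2s+d)$ in Corollary 5.4 when the density is required to lie in $L^p$ with $1<p<\infty$?

**Future Direction 6.2.** Our approximants use only the first two Gaussians in (6). Can a sum of three Gaussians with free bandwidths outperform the tuned GGRBF by the same factor $n^{d/(2s+d)+o(1)}$?
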